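# Distributed Learning with Sparsely Evaluated Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many evaluations of random features are needed for minimax optimal regression when $N$ examples are spread over $m$ machines that communicate once. Under source and capacity conditions with exponents $r$ and $\gamma$, the answer is
$$N^{\frac{2r+2\gamma}{2r+\gamma}}+m\,N^{\frac{1}{2r+\gamma}}$$
up to logarithmic factors. This holds for every $m\le N$ when $\gamma\le 1/2$, and for $m\le N^{2r/(2r+\gamma)}$ in general. The upper bound needs neither unlabeled data nor a leverage score oracle. The lower bound covers adaptive protocols, even with unlabeled data. For $r=1$ and $\gamma=1/2$, earlier supervised results evaluate $N^{3/5}$ features per example on at most $N^{3/5}$ machines. We need $\widetilde{\mathcal O}(N^{1/5})$ per example on up to $N^{4/5}$ machines. The first exponent is optimal, and at that cost so is the second.

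## 1 Introduction

Kernel methods have optimal statistical guarantees, but their cost grows too quickly with the sample size. Two common remedies are to split the data among machines [6] and to replace the kernel by random features [5]. Each preserves the minimax rate $N^{-2r/(2r+\gamma)}$ of kernel ridge regression (KRR) [7], provided there are few enough machines [8] or enough features [4].

Li, Liu and Wang [1] analyzed the two together. Their method, KRR-DC-RF, communicates once. Their main theorem gives the minimax rate for $m\lesssim N^{\frac{2r-1}{2r+\gamma}}$ partitions and $M\gtrsim N^{\frac{(2r-1)\gamma+1}{2r+\gamma}}$ features, with every feature evaluated at every example. Later work relaxed these sufficient conditions [2, 3], but did not determine how the two resources constrain each other.

In this paper we determine that trade-off. We keep one round of communication and, up to a logarithm, the same pool of $M$ features, but compute only a small part of the $N\times M$ feature matrix. Each machine builds an unbiased estimate of its part of the matrix from a few adaptively chosen entries. The resulting estimator is minimax optimal for any number of partitions. Its cost has two terms: the effective dimension for each example, and a search cost $N^{1/(2r+\gamma)}$ for each machine. We prove that every one-round protocol must pay both.

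**Table 1:** Conditions for the rate $N^{-2r/(2r+\gamma)}$ with one round of communication.

| Method | Partitions $m$ | Evaluations per example |
|---|---|---|
| KRR-DC-RF [1, Theorem 1] | $N^{\frac{2r-1}{2r+\gamma}}$ | $N^{\frac{(2r-1)\gamma+1}{2r+\gamma}}$ |
| Refined analyses [2, 3] | $N^{\frac{2r+\gamma-1}{2r+\gamma}}$ | $N^{\frac{(2r-1)\gamma+1}{2r+\gamma}}$ |
| With unlabeled data and ideal leverage sampling [3] | $N^{\frac{2r+2\gamma-1}{2r+\gamma}}$ | $N^{\frac{2r+\gamma-1}{2r+\gamma}}$ |
| KRR-RF [4], by summing local covariances | any | $N^{\frac{(2r-1)\gamma+1}{2r+\gamma}}$ |
| **Theorem 1** | any | $N^{\frac{\gamma}{2r+\gamma}}+N^{\frac1{2r+\gamma}}(m/N)^{\zeta}$ |
| **Theorem 2** (lower bound) | any | $N^{\frac{\gamma}{2r+\gamma}}+N^{\frac1{2r+\gamma}}(m/N)$ |

Note: logarithms are omitted, and $\zeta=\min\{1,(1-\gamma)/\gamma\}$, so $\zeta=1$ for $\gamma\le1/2$. The third row excludes the cost of leverage sampling and of processing unlabeled inputs.

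**Related works and comparison.** The closest results are those in Table 1. Wang [9] recently extended the theory of random features to misspecified targets and heavy-tailed noise, with the same feature budgets. Defilippis et al. [10] obtained exact scaling laws under concentration assumptions on the eigenfunctions. All of these estimators use the full feature matrix. When the kernel itself can be evaluated and the data are in one place, Nyström methods reach a cost of about $N$ times the effective dimension [11]. Lower bounds on kernel queries appear in [12, 13]. These results do not address the dependence on $m$.

Our construction combines several known ideas: randomized multilevel debiasing [14], online row sampling and its determinant potential [15], adaptive column sampling [19], and optimally weighted least squares [16]. Expected determinants of rank-one sums are exploited in [24]. The use of two independent estimates of a feature vector, and the counting of revealed attributes in our lower bound, come from attribute-efficient learning [17, 18]. Iterations with fresh features or sketches appear in [20, 23]. The main new ingredient is Lemma 5. For $\gamma\le 1/2$, it estimates a whole column without bias from polylogarithmically many entries on average, apart from the cost of building a dictionary. Its variance bound holds for every column, however rare.

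## 2 Distributed Learning with Sparse Evaluation

### 2.1 Divide-and-Conquer with Random Features (KRR-DC-RF)

The examples $(x_i,y_i)_{i\le N}$ are i.i.d. from a distribution $\rho$ on $\mathcal X\times\mathbb R$, and each machine holds $n=N/m$ of them. Let $\mathcal E(f)=\mathbb E(f(x)-y)^2$ and $f_\rho(x)=\mathbb E[y|x]$. The excess risk is $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$, the squared distance in $L^2(\rho_X)$.

The kernel is $K(x,x')=\int_\Omega\psi(x,\omega)\psi(x',\omega)\,d\pi(\omega)$. An i.i.d. pool $\omega_1,\dots,\omega_M\sim\pi$ defines
$$\phi(x)=M^{-1/2}\big(\psi(x,\omega_1),\dots,\psi(x,\omega_M)\big)^\top .$$
KRR-DC-RF runs ridge regression with $\phi$ on each machine and averages the results. It evaluates $\psi$ exactly $NM$ times.

### 2.2 One-Round Protocols

**Definition 1.** In a *one-round protocol*, all parties share random coins and can sample from $\pi$. Each machine adaptively queries a black box for values $\psi(x,\omega)$, where $x$ is one of its own inputs and $\omega$ is arbitrary. It then sends one message to a server. The server makes no queries and outputs the coefficients of a finite linear combination of functions $\psi(\cdot,\omega)$. We write $N\overline M$ for the expected total number of queries.

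Thus $\overline M$ is the number of evaluations per labeled example, and $\overline M=M$ for KRR-DC-RF.

### 2.3 Three Local Routines

With $r,\gamma$ as in Section 3 and a sufficiently large constant $C_0$, set
$$\lambda=N^{-\frac1{2r+\gamma}},\quad d=\lambda^{-\gamma},\quad \ell=\lceil C_0\log N\rceil,\quad p=\lceil\ell/\lambda\rceil,\quad P=\lceil \ell^6/\lambda\rceil,\quad M=2\lceil p\,d^{2r-1}\rceil .$$
Below, reading an entry of an unknown vector costs one query.

**Fit$(v,V)$** approximates an unknown $v\in\mathbb R^a$ in a known subspace $V$. Let $k=\dim V$, let $\tau_i$ be the diagonal entries of the orthogonal projector onto $V$, and put
$$\mu_i=\frac{\tau_i}{2k}+\frac1{2a}.$$
Draw $k'=\lceil16k\log(4k)\rceil$ independent indices $i_l\sim\mu$ and form $\Lambda=\frac1{k'}\sum_l e_{i_l}e_{i_l}^\top/\mu_{i_l}$. Redraw until $\operatorname{Tr}\Lambda\le4a$ and $g^\top\Lambda g\ge\|g\|^2/2$ for all $g\in V$. Checking this needs no query. Then read the sampled entries and return the minimizer of $(v-g)^\top\Lambda(v-g)$ over $g\in V$. If $V=\{0\}$, return $0$, with the conventions that $k=1$ and $\mu$ is uniform.

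**Sketch** approximates the regularized covariance of $n_j\le p$ inputs on machine $j$. List their unread vectors $\phi(x)$ equally often in a stream of length $p_j\in[p,2p]$. Start from $A=I_M$, and process each vector $v$ as follows.

1. Write $A=I+BB^\top$, with one column of $B$ per earlier update. Put $V=\{(Bc,c)\}$, where $c$ ranges over all coefficient vectors, and $v^+=(v,0)$. Compute $g=\text{Fit}(v^+,V)$.
2. With $k,\mu$ from this call, draw $k$ new indices $i_l\sim\mu$ and compute $Z=\frac1k\sum_l(v^+-g)_{i_l}^2/\mu_{i_l}$.
3. With probability $\min\{1,Z\}$, read all of $v$ and update
$$A\leftarrow A+\frac{vv^\top}{\lambda p_j\,v^\top A^{-1}v}.$$

Return $H_j=\lambda A$.

**Complete** estimates the matrix $\Phi\in\mathbb R^{b\times M}$ whose rows are $\phi(x)^\top$ for a block of $b$ inputs. Let $h=\lceil\log_2b\rceil$. For $s=0,\dots,h$, maintain a dictionary subspace $V_s\subseteq\mathbb R^b$, initially $\{0\}$. Put $P_s=\min\{P,2^{s/\gamma}\}$, with $P_s=P$ if $\gamma=0$.

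For $l=1,\dots,P$, draw $i_l$ uniformly from $\{1,\dots,M\}$. Let $v\in[-1,1]^b$ be the unread column of values $\psi(x,\omega_{i_l})$. At each level $s$, using independent coins, define the following.

- $g_s$ is $\text{Fit}(v,V_s)$, clipped entrywise to $[-1,1]$.
- $Z_s$ is the average of $(v-g_s)_i^2/4$ over $2^s$ new independent uniform indices.
- $q_s=\min\{q_{s-1},Z_s+2^{-s}\}$ and $Y_s=\min\{q_{s-1},Z_s\}$, where $q_{-1}=1$.
- $\widehat g_s$ is the $g_i$, $i\le s$, with the smallest $Z_i+2^{-i}$.

Level $h+1$ reads the whole column and sets $\widehat g_{h+1}=v$. Draw an independent uniform $U\in[0,1]$, and *execute level $s$ only if $U\le q_{s-1}$*. This suffices to compute
$$\widetilde v_l=\widehat g_0+\sum_{s=0}^h\frac{\mathbf 1\{U\le q_s\}}{q_s}\,(\widehat g_{s+1}-\widehat g_s).\tag{1}$$
Afterwards, for each $s$ with $U\le Y_sP_s/P$, read all of $v$ and add it to $V_s$. Such a level has been executed, since $Y_s\le q_{s-1}$. After the last column, return
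$$\widetilde\Phi=\frac{\sqrt M}{P}\sum_{l=1}^P\widetilde v_l\,e_{i_l}^\top .$$

### 2.4 The Estimator (DC-SRF)

Order the examples by machine and reserve the first $p$. Each of the $\lceil p/n\rceil$ machines involved runs Sketch on its $n_j$ reserved inputs.

Cut every local sample into $\lfloor n/b\rfloor$ consecutive blocks of size $b=\min\{n,\lfloor1/\lambda\rfloor\}$, and discard the blocks containing reserved examples. On each of the $J$ remaining blocks, run Complete twice independently to obtain $\widetilde\Phi$ and $\widetilde\Phi'$. Each machine sends its labels and the values it has read. The server can then reproduce all local outputs.

The server forms $H=\sum_j(n_j/p)H_j$. Let $\mathcal W$ be the span of the eigenvectors of $H$ with eigenvalue above $10\lambda$, and let $\Pi$ be the projector onto $\mathcal W$. For a block with label vector $\mathbf y$, define
$$G(w)=\tfrac1b\,\Pi\,\widetilde\Phi^\top(\mathbf y-\widetilde\Phi'w).$$
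Starting from $w_0=0$, for $t=0,\dots,\ell-1$, compute
$$w_{t+1}=w_t+\tfrac1{360}H^{-1}\overline G_t(w_t),\tag{2}$$
where $\overline G_t$ averages $G$ over $J_t=\lfloor J/(2(\ell-t)^2)\rfloor$ unused blocks. Note that $\sum_tJ_t\le J$. The output is $\widehat f=\phi(\cdot)^\top w_\ell$.

## 3 Main Results

We first give the upper bound, then the lower bound, and finally the resulting limit on the number of partitions. Proofs are in the appendix.

Write $\psi_\omega=\psi(\cdot,\omega)$. The integral operator of $K$ on $L^2(\rho_X)$ is $L=\int\psi_\omega\otimes\psi_\omega\,d\pi$, and the effective dimension is $\mathcal N(t)=\operatorname{Tr}\big(L(L+t)^{-1}\big)$.

**Assumption 1** (Bounded features). *The map $\psi$ is measurable and $|\psi|\le1$.*

**Assumption 2** (Noise). *Almost surely, $\mathbb E[(y-f_\rho(x))^2|x]\le\sigma^2$, where $\sigma>0$.*

**Assumption 3** (Capacity). *For some $Q\ge1$ and $\gamma\in[0,1]$, $\mathcal N(t)\le Q^2t^{-\gamma}$ for all $t>0$.*

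**Assumption 4** (Regularity). *For some $r\in[1/2,1]$ and $R>0$, $f_\rho=L^rg$ with $\|g\|_\rho\le R$.*

Any other bound on $\psi$ reduces to Assumption 1 by scaling. Assumption 2 is weaker than the moment condition of [1]. As in [3], we place the source condition on $f_\rho$. In [1] it is placed on the risk minimizer in the RKHS, which equals $f_\rho$ whenever that space is dense in $L^2(\rho_X)$. Constants depend only on $r,\gamma,Q,R,\sigma$, and $\widetilde{\mathcal O}$ also hides powers of $\log N$.

### 3.1 Fast Rates for Any Number of Partitions

**Theorem 1.** *Let Assumptions 1–4 hold with $2r+\gamma>1$, and put $\zeta=\min\{1,(1-\gamma)/\gamma\}$. For $N\ge N_0$ and every $m$ dividing $N$, DC-SRF is a one-round protocol with*
$$\overline M=\widetilde{\mathcal O}\Big(N^{\frac\gamma{2r+\gamma}}+N^{\frac1{2r+\gamma}}\,(m/N)^{\zeta}\Big).$$
*There is an event $\mathcal A$ of probability at least $1-N^{-2}$ such that*
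$$\mathbb E\Big[\mathbf 1_{\mathcal A}\big(\mathcal E(\widehat f)-\mathcal E(f_\rho)\big)\Big]\le C\,N^{-\frac{2r}{2r+\gamma}}.$$

The rate has no logarithmic factor, and $\overline M$ includes the queries spent on deciding which entries to read. Since $|f_\rho|\le R$, clipping $\widehat f$ to $[-R,R]$ gives the same bound without the indicator.

**Remark 1.** The only excluded pair is $(r,\gamma)=(1/2,0)$. There $L$ has finite rank, so Assumption 4 also holds with $r=1$ and a larger $R$. Theorem 1 then gives the rate $1/N$.

**Remark 2.** The theorem concerns feature evaluations and partitions. Messages contain one number per query and per label, so they can be longer than those of averaging. The machines running Sketch may make more queries than the others. The arithmetic cost is polynomial, and we have not optimized it.

### 3.2 A Lower Bound for All One-Round Protocols

**Theorem 2.** *There is $c>0$ with the following property. Fix $m,n$ and $t\in(0,1]$, and give each machine any fixed number of additional unlabeled inputs. There are finite spaces $\mathcal X,\Omega$, with known uniform measures $\rho_X,\pi$, on which the following holds. If a one-round protocol satisfies*
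$$N\overline M\le c\Big(t^{-2r-2\gamma}+\frac{t^{-2r-\gamma-1}}{n}\Big)\tag{3}$$
*on every problem obeying Assumptions 1–4, then on some such problem its excess risk is at least $c\,t^{2r}$ with probability at least $1/3$.*

This is a worst-case statement about black-box feature maps. It does not rule out faster methods for a map with known algebraic structure.

### 3.3 The Sharp Number of Partitions

Fix a sufficiently large constant $C_*$. Call a protocol *rate optimal* if, on every problem obeying Assumptions 1–4, its excess risk is at most $C_*N^{-2r/(2r+\gamma)}$ with probability at least $3/4$.

**Corollary 1.** *Let $2r+\gamma>1$. Suppose that $\gamma\le1/2$, or $\gamma=1$, or $m\le N^{\frac{2r}{2r+\gamma}}$. Up to logarithmic factors, the smallest worst-case value of $N\overline M$ among rate optimal one-round protocols is*
$$N^{\frac{2r+2\gamma}{2r+\gamma}}+m\,N^{\frac1{2r+\gamma}} .$$
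*In particular, for $\gamma\le1/2$, $\overline M=\widetilde{\mathcal O}(N^{\frac{\gamma}{2r+\gamma}})$ is attainable if and only if $m=\widetilde{\mathcal O}(N^{\frac{2r+2\gamma-1}{2r+\gamma}})$.*

This is the number of partitions that [1, 3] reach with additional unlabeled data. For $\gamma\le1/2$ it is attainable without such data, and such data cannot raise it at the same cost.

**Remark 3.** With unlimited interaction, the server could run the protocol for $m=1$ by requesting entries one at a time. The term $mN^{1/(2r+\gamma)}$ is therefore the price of communicating only once.

## 4 Sketch of Proof

Define $Sw=\phi(\cdot)^\top w$, $C_M=S^*S$ and $L_M=SS^*$. Let $\mathcal A$ be the event that
$$\tfrac1{360}(C_M+\lambda)\preceq H\preceq5(C_M+\lambda),\qquad L+\lambda\preceq2(L_M+\lambda),\tag{4}$$
and that $L_M$ has at most $6\mathcal N(\lambda)+1$ eigenvalues above $\lambda$. It depends only on the pool and on the runs of Sketch. Put
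$$u=(L+\lambda)^{-1}f_\rho,\qquad \xi=(L_M-L)u,\qquad w^\circ=\arg\min_{w\in\mathcal W}\|Sw-f_\rho\|_\rho .$$

**Lemma 1.** *On $\mathcal A$,*
$$\begin{aligned}\mathcal E(\widehat f)-\mathcal E(f_\rho)\le{}&\|S(w_\ell-w^\circ)\|_\rho^2&&\text{(Sample and completion error)}\\&+C\lambda\langle\xi,(L+\lambda)^{-1}\xi\rangle_\rho&&\text{(Random features error)}\\&+C\lambda^2\|u\|_\rho^2&&\text{(Approximation and projection error).}\end{aligned}$$
*If $\mathcal B$ denotes the sum of the last two terms, then $\|Sw^\circ-f_\rho\|_\rho^2\le\mathcal B$ and $\|w^\circ\|^2\lesssim\|S^*u\|^2+\mathcal B/\lambda$.*

The last two terms do not depend on the partition. In the first, independence of the two completions makes every step of (2) unbiased, however small the blocks are. Completion adds noise of variance less than $\lambda$ in each unit direction, while every unit direction of $\mathcal W$ has signal variance above $\lambda$. The first term is therefore of order $d/N$.

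As for the cost, a dictionary of dimension about $2^s$ predicts a typical column with squared error about $2^{-s(1-\gamma)/\gamma}$. A column proceeds to the next level, which costs about $2^s$ queries, with probability comparable to its own error plus $2^{-s}$. For $\gamma\le1/2$, the product of probability and cost stays bounded.

## 5 Conclusion

We have shown that random features attain the minimax rate in one round with any number of partitions, and have found the optimal number of evaluations up to logarithms. The bounds do not match in one region, namely $1/2<\gamma<1$ with $m>N^{2r/(2r+\gamma)}$. Natural further questions are (a) to close this gap, (b) to minimize message length and arithmetic at the same time, and (c) to adapt to unknown $r$ and $\gamma$.

# Supplementary Materials

## A Preliminary definitions

On $\mathbb R^b$ we write $\langle v,v'\rangle_b=v^\top v'/b$, with norm $\|\cdot\|_b$. Our parameters satisfy
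$$d/N=\lambda^{2r},\qquad d\le\lambda N,\qquad dM=\widetilde{\mathcal O}(N).$$
Also, $\lambda N$ is a positive power of $N$, because $2r+\gamma>1$. We use three known inequalities.

**(F1)** *Matrix Chernoff [21].* Suppose independent positive semidefinite $k\times k$ matrices have norm at most $\varrho$ and expectations summing to $I$. Their sum has an eigenvalue below $1/2$ with probability at most $ke^{-1/(8\varrho)}$.

**(F2)** *Matrix Freedman [22].* Suppose a symmetric $M\times M$ martingale starts at zero, has increments of norm at most $\varrho$, and has predictable quadratic variation of norm at most $\nu$. Its norm ever reaches $z$ with probability at most $2M\exp\big(-\frac{z^2/2}{\nu+\varrho z/3}\big)$.

**(F3)** *Concentration of the pool [4].* Under Assumption 1, if $\lambda\le1$ and $M\ge C\lambda^{-1}\log\frac2{\lambda\delta}$ for an absolute constant $C$, then $L+\lambda\preceq2(L_M+\lambda)$ with probability at least $1-\delta$.

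Put $\Gamma(z)=\log\det(I+zL)$. Assumption 3 and the bound $\mathcal N(t)\le1/t$ give, for $z\ge1$,
$$\Gamma(z)=\int_{1/z}^\infty\mathcal N(t)\frac{dt}t\le Q^2z^\gamma\log z+1.\tag{5}$$

**Lemma 2.** *Let $X_1,X_2,\dots$ be a finite adapted sequence of positive operators of rank at most one. Suppose $\mathbb E[X_l|\mathrm{past}]\preceq\Sigma_l$ for deterministic trace class operators $\Sigma_l$. Then*
$$\mathbb E\det\Big(I+\sum_lX_l\Big)\le\det\Big(I+\sum_l\Sigma_l\Big).$$
*In particular, if $\widehat C$ is the average of $\phi(x)\phi(x)^\top$ over a fixed number of i.i.d. inputs, then $\mathbb E\det(I+z\widehat C)\le e^{\Gamma(z)}$.*

*Proof.* Let $A_l=I+\sum_{i\le l}X_i+\sum_{i>l}\Sigma_i$. The operator $B=A_l-X_l$ is determined by the past. Since $X_l$ has rank at most one,
$$\mathbb E[\det A_l|\mathrm{past}]\le\det B\,\big(1+\operatorname{Tr}(B^{-1}\Sigma_l)\big)\le\det(B+\Sigma_l)=\det A_{l-1}.$$
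This proves the first claim. For the second, apply it to the inputs given the pool, use $\det(I+zC_M)=\det(I+zL_M)$, and apply it again to the pool. □

**Lemma 3.** *The output $g$ of Fit$(v,V)$ satisfies $\mathbb E\|v-g\|^2\le2\operatorname{dist}(v,V)^2$. In Sketch, given the past, the probability of updating with $v$ lies in $[\chi/90,\,2\chi]$, where $\chi=v^\top A^{-1}v$.*

*Proof.* The first claim is trivial for $V=\{0\}$. Otherwise, let the columns of $O$ be an orthonormal basis of $V$. The summands of $O^\top\Lambda O$ have norm at most $2k/k'$, and $\mathbb E\operatorname{Tr}\Lambda=a$. By (F1) and Markov's inequality, a draw is retained with probability at least $1/2$.

Let $v_\perp$ be the component of $v$ orthogonal to $V$. For an unconditioned draw, $O^\top\Lambda v_\perp$ is an average of independent centered vectors, so
$$\mathbb E\|O^\top\Lambda v_\perp\|^2=\frac1{k'}\sum_i\frac{\tau_iv_{\perp,i}^2}{\mu_i}\le\frac{\|v_\perp\|^2}8 .$$
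For a retained draw,
$$\|v-g\|^2=\|v_\perp\|^2+\|(O^\top\Lambda O)^{-1}O^\top\Lambda v_\perp\|^2 .$$
The inverse costs a factor $4$ and the conditioning a factor $2$. The first claim follows.

In Sketch, $\operatorname{dist}(v^+,V)^2=\min_c(\|v-Bc\|^2+\|c\|^2)=\chi$, and $\mathbb E[Z|g]=\|v^+-g\|^2$. This gives the upper bound $2\chi$.

For the lower bound, note that $a\le M+2p\le2M$, so $(v_i^+)^2\le2/a$. Hence
$$\|g\|^2\le2g^\top\Lambda g\le2(v^+)^\top\Lambda v^+\le16,\qquad g_i^2\le16\tau_i .$$
It follows that $(v^+-g)_i^2\le64k\mu_i$ and $\|v^+-g\|^2\le25$. Both bounds also hold when $V=\{0\}$. Given $g$, the variable $Z$ is a sum of independent terms in $[0,64]$, so $\mathbb EZ^2\le89\,\mathbb EZ$. By Cauchy–Schwarz, still given $g$,
$$(\mathbb EZ)^2\le\mathbb E\min\{1,Z\}\cdot\mathbb E(Z+Z^2).$$
Thus $\mathbb E\min\{1,Z\}\ge\mathbb EZ/90\ge\chi/90$. □

## B Error decomposition

Let $\Sigma$ be the restriction of $\Pi C_M\Pi$ to $\mathcal W$. On $\mathcal A$, (4) gives $10\lambda\prec H|_{\mathcal W}\preceq5(\Sigma+\lambda)$. On $\mathcal W^\perp$ we have $H\preceq10\lambda$. Therefore
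$$\Sigma\succ\lambda,\qquad \tfrac1{360}\Sigma\preceq H|_{\mathcal W}\preceq10\Sigma,\qquad\|S(I-\Pi)\|^2\le3600\lambda,\qquad\dim\mathcal W\lesssim d.\tag{6}$$
The last bound follows from the first, the min–max principle, and the eigenvalue count in the definition of $\mathcal A$.

**Proof of Lemma 1.** By orthogonality,
$$\|\widehat f-f_\rho\|_\rho^2=\|S(w_\ell-w^\circ)\|_\rho^2+\|Sw^\circ-f_\rho\|_\rho^2 .$$
Let $w_\xi=S^*(L_M+\lambda)^{-1}\xi$. By (4),
$$\|\xi-Sw_\xi\|_\rho^2+\lambda\|w_\xi\|^2=\lambda\langle\xi,(L_M+\lambda)^{-1}\xi\rangle_\rho\le2\lambda\langle\xi,(L+\lambda)^{-1}\xi\rangle_\rho .$$
Take $w'=\Pi(S^*u-w_\xi)\in\mathcal W$. Since $L_Mu=f_\rho-\lambda u+\xi$,
$$Sw'-f_\rho=-\lambda u+(\xi-Sw_\xi)-S(I-\Pi)S^*u+S(I-\Pi)w_\xi .$$
By (6), $\|S(I-\Pi)S^*\|\le3600\lambda$. Thus $\|Sw'-f_\rho\|_\rho^2\le\mathcal B$ for a suitable absolute constant $C$, and the same holds for $w^\circ$.

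Finally, $\|w'\|^2\lesssim\|S^*u\|^2+\mathcal B/\lambda$, and
$$\lambda\|w^\circ-w'\|^2\le\|S(w^\circ-w')\|_\rho^2\le\|Sw'-f_\rho\|_\rho^2\le\mathcal B.\qquad\square$$

## C Bound Terms

**Lemma 4** (Sketch). *We have $\mathbb P(\mathcal A)\ge1-N^{-2}$. Each run of Sketch makes $\widetilde{\mathcal O}(dM)$ queries in expectation.*

*Proof.* Condition on the pool and the reserved inputs. Let $\widehat C_j$ be the average of $\phi(x)\phi(x)^\top$ over the reserved inputs of machine $j$, and put $T=I+\widehat C_j/\lambda$. Let $A_l$ be the matrix after $l$ vectors. Let $\overline A_l$ be $I$ plus the sum of the conditional expectations of its first $l$ increments. Lemma 3 gives
$$\overline A_l\preceq2T\ \text{ for all } l,\qquad \overline A_{p_j}\succeq T/90 .$$

Stop the martingale $T^{-1/2}(A_l-\overline A_l)T^{-1/2}$ when its norm first reaches $1/180$. Before that time $A_l\preceq3T$. Since $vv^\top/(v^\top A^{-1}v)\preceq A$ and $\lambda p_j\ge\ell$, the stopped increments have norm at most $3/\ell$. Their predictable quadratic variation has norm at most $6/\ell$. By (F2), with probability at least $1-2Me^{-c\ell}$ the martingale is never stopped, and then
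$$\tfrac1{180}(\widehat C_j+\lambda)\preceq H_j\preceq3(\widehat C_j+\lambda).$$

Next condition only on the pool, and let $\widehat C=\sum_j(n_j/p)\widehat C_j$. After conjugation by $(C_M+\lambda)^{-1/2}$, its $p$ independent summands have norm at most $1/\ell$, and their expectations sum to at most $I$. By (F2),
$$\tfrac12(C_M+\lambda)\preceq\widehat C+\lambda\preceq\tfrac32(C_M+\lambda)$$
with probability at least $1-2Me^{-c\ell}$. Together these bounds give the first part of (4). The second part is (F3).

Let $\Pi_0$ be the spectral projector of $L$ for eigenvalues above $\lambda$. Its rank is at most $2\mathcal N(\lambda)$. By interlacing, the number of eigenvalues of $L_M$ above $\lambda$ is at most
$$2\mathcal N(\lambda)+\operatorname{Tr}\big((I-\Pi_0)L_M\big)/\lambda .$$
The last term is a sum of independent variables in $[0,1/\ell]$, with total mean at most $2\mathcal N(\lambda)$. By Bernstein's inequality it exceeds $4\mathcal N(\lambda)+1$ with probability at most $e^{-c\ell}$. A union bound proves the first claim when $C_0$ is large.

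Suppose a run makes $k$ updates. Each multiplies $\det A$ by $1+1/(\lambda p_j)\ge1+1/(4\ell)$. Lemmas 2 and 3 give $\mathbb E\det A\le e^{\Gamma(2/\lambda)}$. Jensen's inequality and (5) then yield $\mathbb Ek=\widetilde{\mathcal O}(d)$. The run makes at most $kM+\widetilde{\mathcal O}(p(k+1))$ queries. □

**Lemma 5** (Completion). *Given the pool and the inputs of a block, $\mathbb E\widetilde\Phi=\Phi$ and*
$$\mathbb E\|(\widetilde\Phi-\Phi)w\|_b^2\le\eta\lambda\|w\|^2\quad\text{for all }w,\qquad\text{where }\eta=C\ell^{-3}.\tag{7}$$
*The unconditional expected number of queries is $\widetilde{\mathcal O}(bd+b^{1-\zeta}/\lambda)$.*

*Proof.* We regard the variables of all levels as defined, whether or not the level is executed. For each column they are independent of that column's $U$.

*Step 1: mean and variance.* Fix the past and the current column $v$. Averaging (1) over $U$ gives a telescoping sum equal to $v$.

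If $Z$ is the average of $a$ i.i.d. variables in $[0,1]$ with mean $z>0$, then
$$\mathbb E\frac{z}{Z+1/a}=az\,\mathbb E\frac1{1+aZ}\le az\,\mathbb E\frac1{1+\mathrm{Bin}(a,z)}\le1.\tag{8}$$
The first inequality is convexity in each variable. The second uses $\mathbb E(1+\mathrm{Bin}(a,z))^{-1}\le1/((a+1)z)$.

Put $E_s=\|\widehat g_s-v\|_b^2/q_s$ for $s\le h$, and $E_{h+1}=0$. If $\widehat g_s=g_i$, then $q_s=\min\{1,Z_i+2^{-i}\}\ge(Z_i+2^{-i})/2$. Applying (8) given each $g_i$,
$$\mathbb EE_s\le2\sum_{i\le s}\mathbb E\frac{\|g_i-v\|_b^2}{Z_i+2^{-i}}\le8(h+1).$$
Since $q_s$ is nonincreasing, $\|\widehat g_{s+1}-\widehat g_s\|_b^2/q_s\le2(E_s+E_{s+1})$. Cauchy–Schwarz in (1) gives
$$\mathbb E\|\widetilde v_l\|_b^2\le(h+2)\big(1+32(h+1)^2\big)\lesssim\ell^3,$$
uniformly in the column and the past.

The vectors $\sqrt M\,w_{i_l}\widetilde v_l-\Phi w$ are therefore martingale differences with second moments at most $C\ell^3\|w\|^2$. Their average is $(\widetilde\Phi-\Phi)w$. Since $P\ge\ell^6/\lambda$, this proves unbiasedness and (7).

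*Step 2: size of the dictionaries.* Fix $s$. Let $\delta$ be the $\|\cdot\|_b$-distance from the current column to the current $V_s$. Clipping cannot increase the error, so Lemma 3 gives $\mathbb EY_s\le\mathbb EZ_s\le\delta^2$. The column is thus added with probability at most $\delta^2P_s/P$. In particular, almost surely every addition increases the dimension.

On $(\mathbb R^b,\langle\cdot,\cdot\rangle_b)$, put $X_l=v\otimes v/\delta^2$ if column $l$ is added, and $X_l=0$ otherwise. Then
$$\mathbb E[X_l|\mathrm{past}]\preceq(P_s/P)\,\widehat K,$$
where $\widehat K$ is the average of $v\otimes v$ over the pool. It has the same nonzero spectrum as $\Phi^\top\Phi/b$.

The operator $I+\sum_{i<l}X_i$ is the identity on $V_s^\perp$, so $\langle v,(I+\sum_{i<l}X_i)^{-1}v\rangle_b\ge\delta^2$. Each addition therefore at least doubles its determinant. Let $k_s$ be the final dimension of $V_s$. Both parts of Lemma 2 together give
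$$\mathbb E\,2^{k_s}\le e^{\Gamma(P_s)}.$$
By (5), Jensen's inequality and Markov's inequality, $k_s=\widetilde{\mathcal O}(P_s^\gamma)$ both in expectation and with probability at least $1-2^{-\ell}$.

*Step 3: number of queries.* Add a subscript $l$ for the column. The rule for additions gives $\mathbb Ek_s=(P_s/P)\sum_l\mathbb EY_{s,l}$. Since $q_s\le Y_s+2^{-s}$, the expected number of columns that reach level $s+1$ is
$$\sum_l\mathbb Eq_{s,l}\le P2^{-s}+\widetilde{\mathcal O}\big(PP_s^{\gamma-1}\big)=\widetilde{\mathcal O}\big(P^\gamma+P2^{-s\zeta}\big).$$

We have $P_s^\gamma\le2^s$. So, outside an event of probability $(h+1)2^{-\ell}$, one execution of level $s$ costs $\widetilde{\mathcal O}(2^s)$. This includes level $h+1$, which costs $b\le2^h$. The exceptional event contributes $\mathcal O(1)$, since the cost is always bounded by a fixed power of $N$. Dictionary additions cost at most $b\sum_sk_s$. The expected total is
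$$\widetilde{\mathcal O}\Big(P+bP^\gamma+\sum_{s=0}^h2^s\big(P^\gamma+P2^{-s\zeta}\big)\Big)=\widetilde{\mathcal O}\big(bP^\gamma+Pb^{1-\zeta}\big).$$
Substituting $P=\widetilde{\mathcal O}(1/\lambda)$ finishes the proof. □

**Lemma 6** (Sample and completion error). *Condition on the pool and the runs of Sketch. On $\mathcal A$, for $N\ge N_0$,*
$$\mathbb E\|S(w_\ell-w^\circ)\|_\rho^2\lesssim\frac dN\big(1+\|w^\circ\|^2\big)+\mathcal B .$$

*Proof.* The data and coins of the blocks are independent of the conditioning. Let $k=\dim\mathcal W$, and choose a basis $z_1,\dots,z_k$ of $\mathcal W$ for which the functions $Sz_a$ are orthonormal. By (6),
$$\lambda\|z_a\|^2\le1,\qquad\sum_a(Sz_a)(x)^2\le1/\lambda .$$
Also $\|\Sigma^{-1/2}v\|^2=\sum_a(z_a^\top v)^2$ for $v\in\mathcal W$.

Fix $w\in\mathcal W$. Given the inputs, the two completions and the labels are independent. Hence
$$\mathbb EG(w)=\Pi S^*(f_\rho-Sw)=\Sigma(w^\circ-w).$$
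With $\Delta=\widetilde\Phi-\Phi$ and $\Delta'=\widetilde\Phi'-\Phi$,
$$z_a^\top G(w)=\langle\Phi z_a,\mathbf y-\Phi w\rangle_b+\langle\Delta z_a,\mathbf y-\Phi w\rangle_b-\langle\widetilde\Phi z_a,\Delta'w\rangle_b .$$
Write $e^2=\|f_\rho-Sw\|_\rho^2$. We bound the three terms, summed over $a$.

- The first is an average of $b$ i.i.d. variables. Its total variance is at most $(\sigma^2k+e^2/\lambda)/b$.
- For the second, split $\mathbf y-\Phi w$ into the label noise and the values of $f_\rho-Sw$. Given the inputs and $\Delta$, the noise has independent centered coordinates. By (7) and Cauchy–Schwarz, the total second moment is at most $k\eta(\sigma^2/b+e^2)$.
- For the third, Cauchy–Schwarz, conditional independence and (7) give a total second moment of at most $k(1+\eta)\eta\lambda\|w\|^2$.

Now use $k\lesssim d$, $\eta\le1$, $\lambda\le1/b$, and
$$\lambda\|w-w^\circ\|^2\le\|S(w-w^\circ)\|_\rho^2,\qquad e^2\le\mathcal B+\|S(w-w^\circ)\|_\rho^2 .$$
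We obtain
$$\mathbb E\big\|\Sigma^{-1/2}(G(w)-\mathbb EG(w))\big\|^2\lesssim\frac db\big(1+\|w^\circ\|^2\big)+\Big(\frac1{\lambda b}+d\eta\Big)\big(\mathcal B+\|S(w-w^\circ)\|_\rho^2\big).$$

By (6), the spectrum of $\frac1{360}\Sigma^{1/2}(H|_{\mathcal W})^{-1}\Sigma^{1/2}$ lies in $[\beta,1]$, where $\beta=1/3600$. Put $a_t=\mathbb E\|S(w_t-w^\circ)\|_\rho^2$. Each step of (2) uses new blocks, so
$$a_{t+1}\le(1-\beta)^2a_t+\frac C{J_t}\Big[\frac db\big(1+\|w^\circ\|^2\big)+\Big(\frac1{\lambda b}+d\eta\Big)(\mathcal B+a_t)\Big].$$

For large $N$, $Jb\ge N/2-p-b\ge N/3$. Hence $J\ge\lambda N/3\ge d/3$ and $J_t\ge J/(4(\ell-t)^2)$. It follows that
$$\frac1{J_t}\Big(\frac1{\lambda b}+d\eta\Big)\le12\,\ell^2\Big(\frac1{\lambda N}+\eta\Big)\longrightarrow0,$$
uniformly in $t$ and $m$. For $N\ge N_0$ we get
$$a_{t+1}\le(1-\beta)a_t+C(\ell-t)^2\Big[\frac dN\big(1+\|w^\circ\|^2\big)+\mathcal B\Big].$$
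The claim follows because $a_0\le R^2$, $(1-\beta)^\ell\le1/N$ and $\sum_{i\ge1}i^2(1-\beta)^{i-1}<\infty$. □

**Lemma 7** (Random features and approximation errors). *We have $\mathbb E\mathcal B\lesssim\lambda^{2r}$ and $\mathbb E\|S^*u\|^2\le R^2$.*

*Proof.* This is a second-moment form of the interpolation argument in [4]. Since $\|L\|\le1$, spectral calculus gives $\lambda\|u\|_\rho\le R\lambda^r$ and $\mathbb E\|S^*u\|^2=\langle u,Lu\rangle_\rho\le R^2$.

Put $F(\omega)=\langle\psi_\omega,(L+\lambda)^{-1}\psi_\omega\rangle_\rho$ and $W=\int F(\omega)\,\psi_\omega\otimes\psi_\omega\,d\pi$. Then $\|W\|\le\mathcal N(\lambda)$ and $W\preceq L/\lambda$. The power $2-2r\in[0,1]$ is operator monotone, so
$$W\preceq\mathcal N(\lambda)^{2r-1}\lambda^{2r-2}L^{2-2r}.$$
Moreover $\|L^{1-r}u\|_\rho\le R$. Since $\xi$ is an average of $M$ independent centered terms,
$$\lambda\,\mathbb E\langle\xi,(L+\lambda)^{-1}\xi\rangle_\rho\le\frac\lambda M\langle u,Wu\rangle_\rho\le\frac{R^2\,\mathcal N(\lambda)^{2r-1}\lambda^{2r-1}}M\lesssim\lambda^{2r}.\qquad\square$$

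## D Proofs of Main Results

**Proof of Theorem 1.** Lemma 4 bounds the probability of $\mathcal A$. Lemmas 1 and 7 give $\mathbb E[\mathbf 1_{\mathcal A}\|w^\circ\|^2]\lesssim1+\lambda^{2r-1}\lesssim1$. Combining Lemmas 1, 6 and 7,
$$\mathbb E\big[\mathbf 1_{\mathcal A}\|\widehat f-f_\rho\|_\rho^2\big]\lesssim d/N+\lambda^{2r}=2N^{-\frac{2r}{2r+\gamma}} .$$

The runs of Sketch cost $\lceil p/n\rceil\,\widetilde{\mathcal O}(dM)=\widetilde{\mathcal O}(N+m/\lambda)$ queries. There are at most $2N/b$ runs of Complete, which together cost $N\,\widetilde{\mathcal O}(d+b^{-\zeta}/\lambda)$. If $b=n$, this is the stated bound. Otherwise $b\ge1/(2\lambda)$, and $b^{-\zeta}/\lambda\le2\lambda^{\zeta-1}\le2d$ because $\zeta\ge1-\gamma$. □

**Proof of Theorem 2.**

*Step 1: a random problem.* Set
$$k=\lfloor t^{-\gamma}\rfloor,\qquad F=\Big\lfloor\frac1{tk}\Big\rfloor,\qquad\varepsilon^2=\frac{c_0t^{2r}}k,\qquad c_0=\min\Big\{\frac{R^2}{128},\frac{\sigma^2}4\Big\}.$$
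Then $k\ge t^{-\gamma}/2$ and $1/(2t)\le kF\le1/t$. Let $\Omega=\{1,\dots,k\}\times\{1,\dots,F\}$, and let $\mathcal X$ be a large finite set. Draw signs $s_a(x)\in\{\pm1\}$, locations $z_a\in\{1,\dots,F\}$ and coefficients $\theta_a\in\{\pm\varepsilon\}$, all uniformly and independently. Define
$$\psi(x,(a,z))=\tfrac12\,\mathbf 1\{z=z_a\}\,s_a(x),\qquad f_\rho=\sum_{a=1}^k\theta_as_a .$$
As $2r\ge\gamma$, we have $|f_\rho|\le k\varepsilon\le\sigma/2$. Let $y\in\{\pm\sigma\}$ have conditional probabilities $(1+yf_\rho(x)/\sigma^2)/2$. Assumptions 1 and 2 hold.

Call the signs *valid* if the Gram matrix of $s_1,\dots,s_k$ in $L^2(\rho_X)$ has spectrum in $[1/2,2]$. Then $L$ has $k$ nonzero eigenvalues, all in $[t/8,t]$. Hence
$$\mathcal N(t')\le k\min\{1,t/t'\}\le(t')^{-\gamma},\qquad\|L^{-r}f_\rho\|_\rho^2\le(8/t)^{2r}\cdot2k\varepsilon^2\le R^2,$$
so Assumptions 3 and 4 hold.

As $|\mathcal X|\to\infty$, the signs are valid and all sampled inputs are distinct with probability $1-o(1)$. None of the $o(1)$ terms below depends on the protocol. We condition on distinctness, which is independent of $(s,z,\theta)$. We do not condition on validity. On every valid problem, the expected number of queries is now at most $2B$, where $B$ is the right side of (3).

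*Step 2: each machine must search.* Call a query *informative* if it reveals $s_a(x)$ for the first time at a labeled input $x$. Let $Z\le Nk$ be the number of informative queries.

Fix a machine and an index $a$, and condition on everything except $z_a$. The labels and validity do not depend on $z_a$. Run the machine with the answer zero to every query in the group $\{a\}\times\{1,\dots,F\}$, and suppose that it tries $f$ distinct locations there. The machine receives no messages, so its true run agrees with this one until it tries $z_a$.

It therefore finds $z_a$ with probability $f/F$. Its expected number of queries in the group is at least
$$\frac1F\Big(\frac{f(f+1)}2+(F-f)f\Big)\ge\frac f2 .$$
Finding $z_a$ allows at most $n$ informative queries. Thus the expected number of informative queries is at most $2n/F$ times the expected number of all queries. Summing over machines and groups,
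$$\mathbb EZ\le4B\min\{1,n/F\}+o(1).$$
By (3), $B\le4c\,k^2t^{-2r}(1+F/n)$. Therefore
$$\mathbb EZ\le32c\,k^2t^{-2r}+o(1).\tag{9}$$

*Step 3: information per query.* Let $\mathcal T$ consist of the locations, the coins, the inputs, the labels and all answers, with the machines run one after another. Given $\theta$, and averaging over the signs, the labels are independent and uniform.

Suppose the signs with indices in a set $D$ have been revealed at a labeled input $(x,y)$. Given $\theta$ and the history, a new sign $s_a(x)$ has mean
$$\frac{y\,\theta_a}{\sigma^2+y\sum_{i\in D}\theta_is_i(x)},$$
which is at most $2\varepsilon/\sigma$ in absolute value. Its Kullback–Leibler divergence from a fair sign is at most $4\varepsilon^2/\sigma^2$. The conditional law of every other answer does not depend on $\theta$.

Compare with the law of $\mathcal T$ under $\theta=0$. The chain rule and (9) bound the mutual information by
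$$I(\theta;\mathcal T)\le\frac{4\varepsilon^2}{\sigma^2}\,\mathbb EZ\le32c\,k+o(1)\le\frac k{200},$$
when $c$ is small and $\mathcal X$ is large.

*Step 4: the risk.* The output equals $\sum_a\widehat\theta_as_a$, where $\widehat\theta$ is a function of $\mathcal T$. The $\theta_a$ are independent, so $\sum_aI(\theta_a;\mathcal T)\le I(\theta;\mathcal T)$. By Pinsker's and Jensen's inequalities, the expected fraction of wrong signs in $\widehat\theta$ is at least
$$\frac12-\sqrt{\frac{I(\theta;\mathcal T)}{2k}}\ge0.45 .$$
This fraction is therefore at least $1/10$ with probability at least $7/18$. When that happens and the signs are valid, the excess risk is at least
$$\tfrac12\|\widehat\theta-\theta\|^2\ge k\varepsilon^2/20=c_0t^{2r}/20 .$$
Removing the conditioning and discarding invalid signs changes the probability by $o(1)$. Since $7/18>1/3$, some valid problem has the stated property, provided $c\le c_0/20$. □

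**Proof of Corollary 1.** By Theorem 1 and Markov's inequality, DC-SRF is rate optimal. If $\gamma\le1/2$, then $\zeta=1$ and its cost is $\widetilde{\mathcal O}(Nd+m/\lambda)$. If $\gamma=1$, then $n^{-\zeta}/\lambda=d$. If $\gamma>1/2$ and $m\le N^{2r/(2r+\gamma)}$, then $n\ge d$, so $n^{-\zeta}/\lambda\le d^{-(1-\gamma)/\gamma}/\lambda=d$. This proves the upper bound in all three cases.

For the lower bound, apply Theorem 2 with $t=K_0\lambda$, where the constant $K_0$ satisfies $cK_0^{2r}>C_*$. For large $N$ we have $t\le1$. A rate optimal protocol must violate (3) on some problem, so
$$N\overline M\gtrsim\lambda^{-2r-2\gamma}+\frac{\lambda^{-2r-\gamma-1}}n=Nd+\frac m\lambda .$$
The two terms are equal at $m=N\lambda d=N^{\frac{2r+2\gamma-1}{2r+\gamma}}$, which gives the last statement. □
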